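# Periodic Timetabling with Line Cycles: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Riedmüller and Lindner (2025) reformulate the Periodic Event Scheduling Problem (PESP) with one variable for each cycle in the time expansion of a line. Their main result is that this model, cXPESP, has the same integer solutions as PESP and a tighter linear programming relaxation, which implies the cycle, change-cycle, and flip-cycle inequalities of every line. We give a short, self-contained proof. A fractional solution is a collection of random partial timetables that agree on the distribution of each event time, and the maps between the models are restriction and expectation. The same description shows that their lower bound on the value of the relaxation is an equality.

## 1 Introduction

Periodic timetables in public transport are usually optimized with the Periodic Event Scheduling Problem (PESP), whose standard linear programming relaxation is very weak. Time expansion offers alternatives, among them the arc-based model XPESP of Kinder (2008) and the cycle-based model cXPESP of Riedmüller and Lindner (2025), henceforth RL.

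The main result of RL has three parts:

- The relaxations of cXPESP, XPESP, and PESP are nested (RL, Theorem 5.4).
- Their integer solutions correspond one-to-one (Theorem 5.5 and Corollary 5.6).
- The relaxation of cXPESP lies in the integer hull of each line, and so satisfies three known families of inequalities (Theorems 5.10 and 5.14).

RL compare cXPESP with XPESP constraint by constraint and treat integer points by case distinctions. They take both comparisons of XPESP with PESP from Kinder's thesis, and they obtain the inequalities through the equivalence of split and flip inequalities.

We derive all three parts from one lemma, which reads the constraints of both expanded models as equalities between marginal distributions. Each theorem then takes a few lines, and no external result is used. We also prove a converse that determines the value of the relaxation. Two details of the original statements need correction when activities can be long, as Remark 5.7 shows by counterexamples.

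Section 2 discusses earlier work. Sections 3 and 4 fix the three models. Section 5 contains the proofs, and Section 6 concludes.

## 2 Literature Review

PESP is due to Serafini and Ukovich (1989); see Liebchen (2006) for background. The cycle inequalities were found by Odijk (1994), the change-cycle inequalities by Nachtigall (1996), and the flip inequalities by Lindner and Liebchen (2020). Lindner and Masing (2025) identify the last family with the split inequalities. Our check of their validity is the standard disjunction behind the mixed-integer cuts of Gomory (1960).

The closest work is RL together with Kinder (2008), and we know of no other proof of their results. The proof of Theorem 5.10 in RL already writes the tension along a line as a convex combination. We keep this idea, which is the usual convexification effect of decomposition (Geoffrion, 1974).

Distributions with matching marginals are a standard tool for graphical models, where they form the *local polytope*. The construction goes back to Schlesinger; see Savchynskyy (2019). Komodakis and Paragios (2008) and Sontag et al. (2008) tighten it by joint distributions on cycles and clusters. Our contribution is to recognize XPESP and cXPESP as two such polytopes and to base the whole comparison on this fact.

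## 3 The Periodic Event Scheduling Problem

### 3.1 The Network

An *event-activity network* $N$ is a simple digraph with *events* $V(N)$ and *activities* $A(N)$. We need only the following structure, which the networks of RL have. A set $\Gamma$ of vertex-disjoint directed cycles, the *line cycles*, covers all events. Their activities form the set $X(N)$ of *vehicle activities*. The remaining activities form the set $Z(N)$ of *transfers*, each of which joins two different line cycles. We identify a line cycle with its activity set and with its incidence vector.

### 3.2 The Integer Program

Fix a period $T\in\mathbb N$, bounds $l\le u$ in $\mathbb Z^{A(N)}$, and weights $\omega\in\mathbb Q^{A(N)}$. Let $[T]=\{0,\dots,T-1\}$, and let $[k]_T\in[T]$ be the residue of $k$. PESP asks for an integer solution $(\pi,p)$ of

$$
\begin{aligned}
&0\le \pi_v\le T-1 && v\in V(N),\\
&l_\alpha\le \mathbf x_\alpha:=\pi_w-\pi_v+Tp_\alpha\le u_\alpha && \alpha=(v,w)\in A(N),
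\end{aligned}
\tag{1}
$$

that minimizes $\omega^\top\mathbf x$. The vector $\mathbf x$ is the *tension*.

For each model, $P_{LP}$ denotes the polytope of the linear constraints, and $P_{IP}$ the convex hull of its integer points. All arguments work over $\mathbb Q$ and over $\mathbb R$.

## 4 The Expanded Models

### 4.1 Time Expansion

The expanded network has a node $v[t]$ for each event $v$ and each $t\in[T]$. For an activity $\alpha=(v,w)$, a pair $a=(v[t],w[t'])$ has *duration* and *offset*

$$
\tau_a=l_\alpha+[t'-t-l_\alpha]_T,\qquad q_a=\frac{\tau_a-t'+t}{T}\in\mathbb Z .
$$

The pairs with $\tau_a\le u_\alpha$ form the arc set $\mathcal A(\alpha)$.

We write $\delta^+_\alpha$ and $\delta^-_\alpha$ for the arcs of $\mathcal A(\alpha)$ that leave and enter a node, and $\delta^\pm_X$ for their unions over $\alpha\in X(N)$. For an arc set $S$, put $x(S)=\sum_{a\in S}x_a$, and likewise for $z$.

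### 4.2 XPESP: Arc Variables

XPESP has a variable $x_a\in[0,1]$ for each vehicle arc and $z_a\in[0,1]$ for each transfer arc. Its constraints, for all $t\in[T]$, are

$$
x(\mathcal A(\alpha))=1\qquad \alpha\in X(N),\tag{2}
$$

$$
x(\delta_X^-(v[t]))=x(\delta_X^+(v[t]))\qquad v\in V(N),\tag{3}
$$

$$
z(\delta_\alpha^+(v[t]))=x(\delta_X^-(v[t])),\quad z(\delta_\alpha^-(w[t]))=x(\delta_X^+(w[t]))\qquad \alpha=(v,w)\in Z(N).\tag{4}
$$

An arc $a\in\mathcal A(\alpha)$ costs $\omega_\alpha\tau_a$.

### 4.3 cXPESP: Cycle Variables

For $\gamma\in\Gamma$, let $C_\gamma$ be the set of directed cycles with exactly $|V(\gamma)|$ nodes in the expansion of $\gamma$. cXPESP has a variable $x_c\ge0$ for each such cycle and $z_a\ge0$ for each transfer arc. Its constraints, for all $t\in[T]$, are

$$
\sum_{c\in C_\gamma}x_c=1\qquad\gamma\in\Gamma,\tag{5}
$$

$$
z(\delta_\alpha^+(v[t]))=\sum_{c\ni v[t]}x_c,\quad z(\delta_\alpha^-(w[t]))=\sum_{c\ni w[t]}x_c\qquad\alpha=(v,w)\in Z(N).\tag{6}
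$$

Arc costs are as before, and a cycle costs the sum of the costs of its arcs.

## 5 cXPESP: A Probabilistic View

Both expanded models cut the network into blocks and schedule each block separately.

**Definition 5.1.** A *schedule* of a subgraph $B$ of $N$ is a map $\sigma:V(B)\to[T]$ such that
$$\sigma(\alpha):=(v[\sigma_v],w[\sigma_w])\in\mathcal A(\alpha)$$
for every activity $\alpha=(v,w)$ of $B$.

The *blocks* of XPESP are the single activities with their endpoints. The blocks of cXPESP are the line cycles and the single transfers. In both models, every activity lies in exactly one block, and every event in at least one.

A *consistent family* assigns to each block a probability distribution on its schedules, such that for each event $v$, the time $\sigma_v$ has the same distribution in all blocks containing $v$.

**Lemma 5.2.** *In both XPESP and cXPESP, the variables are indexed by the schedules of the blocks, and $P_{LP}$ is the set of consistent families.*

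*Proof.* The schedules of an activity $\alpha$ are the arcs in $\mathcal A(\alpha)$. A cycle in $C_\gamma$ takes $|V(\gamma)|$ steps along $\gamma$, so it meets each event of $\gamma$ exactly once. Hence $C_\gamma$ is the set of schedules of $\gamma$.

A vector $(x,z)\ge0$ thus puts weights on the schedules of each block $B$. Let $m_B(v,t)$ be the total weight of those with $\sigma_v=t$. Constraint (3) equates this number for the two vehicle activities at an event. Constraint (4) equates it for a transfer and one of these two, and (6) for a transfer and the line cycle through the event. In either model, these constraints therefore say exactly that $m_B(v,t)$ does not depend on the block $B\ni v$.

Constraints (2) and (5) give total weight one to the blocks other than transfers. Summing (4) or (6) over $t$ does the same for the transfers. The upper bounds of XPESP are then redundant. ∎

### 5.1 Comparison of the Polytopes

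**Definition 5.3.** The linear map $\varphi$ from cXPESP to XPESP keeps $z$ and gives a vehicle arc $a$ the value $\sum_{c\ni a}x_c$. The linear map $\psi$ from XPESP to PESP sends $\mu=(x,z)$ to

$$
\pi_v=\sum_{t\in[T]}t\cdot x(\delta_X^+(v[t])),\qquad p_\alpha=\sum_{a\in\mathcal A(\alpha)}q_a\mu_a .
$$

The *tension* of a point of XPESP or cXPESP is that of its image under $\psi$ or $\psi\circ\varphi$, respectively.

In terms of Lemma 5.2, $\varphi$ restricts the random schedule of a line to each of its activities. This changes neither the distribution of a time $\sigma_v$ nor that of an arc $\sigma(\alpha)$. The map $\psi$ takes expectations. So in both models,

$$
\pi_v=\mathbb E[\sigma_v],\qquad p_\alpha=\mathbb E[q_{\sigma(\alpha)}],\qquad \mathbf x_\alpha=\mathbb E[\tau_{\sigma(\alpha)}].\tag{7}
$$

For the last identity, consistency lets us compute $\pi_v$, $\pi_w$, and $p_\alpha$ in the block of $\alpha=(v,w)$, where $\sigma_w-\sigma_v+Tq_{\sigma(\alpha)}=\tau_{\sigma(\alpha)}$. In particular, both maps preserve the objective value.

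**Theorem 5.4** (RL, Theorem 5.4).
$$
\psi(\varphi(P_{LP}(\mathrm{cXPESP})))\subseteq\psi(P_{LP}(\mathrm{XPESP}))\subseteq P_{LP}(\mathrm{PESP}).
$$

*Proof.* Restriction keeps the distribution of each $\sigma_v$, so $\varphi$ maps consistent families to consistent families. The bounds $0\le\sigma_v\le T-1$ and $l_\alpha\le\tau_{\sigma(\alpha)}\le u_\alpha$ pass to the expectations (7), which gives (1). ∎

**Theorem 5.5** (RL, Theorem 5.5 and Corollary 5.6). *The map $\varphi$ is a bijection between the integer solutions of cXPESP and XPESP. If $u_\alpha-l_\alpha<T$ for all $\alpha$, then $\psi$ is a bijection between those of XPESP and PESP, and*
$$
\psi(\varphi(P_{IP}(\mathrm{cXPESP})))=\psi(P_{IP}(\mathrm{XPESP}))=P_{IP}(\mathrm{PESP}).
$$

*Proof.* An integral probability distribution selects a single schedule. Such selections are consistent exactly when they agree at common events, that is, when they are the restrictions of one schedule $\sigma$ of $N$. So the schedules of $N$ parametrize the integer solutions of both expanded models, and $\varphi$ preserves the parameter.

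By (7), $\psi$ sends $\sigma$ to $(\sigma,(q_{\sigma(\alpha)})_\alpha)$. This is an integer solution of (1), and it determines $\sigma$. Conversely, let $(\pi,p)$ be an integer solution of (1). Then $\mathbf x_\alpha\equiv\pi_w-\pi_v\pmod T$ and $l_\alpha\le\mathbf x_\alpha\le u_\alpha<l_\alpha+T$, so $\mathbf x_\alpha=\tau_{\pi(\alpha)}$. Hence $\pi$ is a schedule and $p_\alpha=q_{\pi(\alpha)}$. Finally, linear maps commute with convex hulls. ∎

**Example 5.6.** Both inclusions in Theorem 5.4 can be strict. We use the network of RL, Remark 5.7: one line cycle $(v_0,v_1,v_2,v_3)$ with $T=3$ and bounds $[1,1],[1,2],[1,1],[1,2]$.

Give each activity the uniform distribution on its three arcs of duration $1$. This family is consistent for XPESP and has total tension $4$, whereas every schedule of the line has total duration $6$.

For the second inclusion, $\pi=0$ and $p=(\frac13,\frac13,\frac13,\frac13)$ satisfy (1). By (7), a preimage would put every event at time $0$ with probability one. But $(v_0[0],v_1[0])$ is not an arc.

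**Remark 5.7.** Our statements differ from the printed ones in two details, and both changes are necessary.

1. RL give an arc $(v[t],w[t'])$ the offset $1$ if $t>t'$ and $0$ otherwise. This equals $q_a$ whenever $0\le\tau_a<T$, but fails for longer arcs. If the two upper bounds $2$ in Example 5.6 are raised to $3$, the schedule $(0,1,1,2)$ has durations $(1,3,1,1)$. The 0/1 rule gives its second activity the infeasible tension $0$.
2. RL do not state the condition $u_\alpha-l_\alpha<T$. If the same two bounds are raised to $4$, the tension $(1,4,1,3)$ is feasible for PESP, but no arc has duration $4$. The condition is a standard normalization (Liebchen, 2006). Capping $u_\alpha$ at $l_\alpha+T-1$ changes neither expanded model.

### 5.2 Inequalities on Line Cycles

For $\gamma\in\Gamma$, put

$$
Y_\gamma=\{\mathbf y\in\mathbb Z^{A(N)}\mid l\le\mathbf y\le u,\ \gamma^\top\mathbf y\in T\mathbb Z\},\qquad Y=\bigcap_{\gamma\in\Gamma}Y_\gamma .
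$$

**Theorem 5.8** (RL, Theorem 5.10). *The tension $\mathbf x$ of any point of $P_{LP}(\mathrm{cXPESP})$ lies in $\operatorname{conv}Y$, and hence in $\bigcap_{\gamma\in\Gamma}\operatorname{conv}Y_\gamma$.*

*Proof.* Draw a schedule for each block independently, and let $\mathbf y_\alpha\in[l_\alpha,u_\alpha]$ be the duration of $\alpha$ in its block. Along a line cycle, the congruences $\mathbf y_{(v,w)}\equiv\sigma_w-\sigma_v$ all involve the same schedule, so the durations sum to $0$ modulo $T$. Thus $\mathbf y\in Y$, and $\mathbf x=\mathbb E[\mathbf y]$ by (7). ∎

Line cycles have no backward activities, so the three families of inequalities take the following form.

**Theorem 5.9** (RL, Theorem 5.14). *Let $\mathbf x$ be the tension of a point of $P_{LP}(\mathrm{cXPESP})$, and let $\gamma\in\Gamma$. Then $\mathbf x$ satisfies the cycle inequality*

$$
\lceil\gamma^\top l/T\rceil\le\gamma^\top\mathbf x/T\le\lfloor\gamma^\top u/T\rfloor .
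$$

*For every $F\subseteq A(N)$, it also satisfies the flip-cycle inequality*

$$
(T-\xi)\sum_{\alpha\in\gamma\setminus F}(\mathbf x_\alpha-l_\alpha)+\xi\sum_{\alpha\in\gamma\cap F}(u_\alpha-\mathbf x_\alpha)\ge\xi(T-\xi),\tag{8}
$$

*where $\xi=\big[-\sum_{\alpha\in\gamma\setminus F}l_\alpha-\sum_{\alpha\in\gamma\cap F}u_\alpha\big]_T$. The case $F=\emptyset$ is the change-cycle inequality.*

*Proof.* The inequalities are linear in $\mathbf x$, so by Theorem 5.8 it suffices to check them for $\mathbf x\in Y$. Then $\gamma^\top\mathbf x/T$ is an integer between $\gamma^\top l/T$ and $\gamma^\top u/T$, which gives the cycle inequality.

Call the two sums in (8) $R$ and $S$. They are nonnegative, and $R-S\equiv\xi\pmod T$. Hence $R-S\ge\xi$ or $R-S\le\xi-T$, so $R\ge\xi$ or $S\ge T-\xi$. Either bound gives (8). ∎

This completes the proof of the main result. RL go on to deduce exactness for a single line from a theorem of Lindner and Liebchen (2020) on the flip polytope. That theorem is not needed either.

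**Corollary 5.10** (RL, Lemma 5.19). *If $N$ is one line cycle and $u_\alpha-l_\alpha<T$ for all $\alpha$, then $\psi(\varphi(P_{LP}(\mathrm{cXPESP})))=P_{IP}(\mathrm{PESP})$.*

*Proof.* There is only one block, so $P_{LP}(\mathrm{cXPESP})$ is the simplex of all distributions on its schedules. It therefore equals $P_{IP}(\mathrm{cXPESP})$, and Theorem 5.5 applies. ∎

We close with the converse of Theorem 5.8, which RL do not state. It is the counterpart of Kinder's result that the relaxation of XPESP has zero slack.

**Theorem 5.11.** *Let $u_\alpha-l_\alpha<T$ for all $\alpha$. The tensions of the points of $P_{LP}(\mathrm{cXPESP})$ form exactly the set $\operatorname{conv}Y=\bigcap_{\gamma\in\Gamma}\operatorname{conv}Y_\gamma$. The optimal value of the relaxation is*

$$
\sum_{\gamma\in\Gamma}o_\gamma+\sum_{\alpha\in Z(N)}\min\{\omega_\alpha l_\alpha,\ \omega_\alpha u_\alpha\},\tag{9}
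$$

*where $o_\gamma$ is the optimal value of PESP on $\gamma$ alone, or $+\infty$ if that problem is infeasible.*

*Proof.* Let $\mathbf y\in Y$. In each block, give one event a uniformly random time, choosing the tail if the block is a transfer. Then follow the block, adding $\mathbf y_\alpha$ modulo $T$ along each activity $\alpha$. On a line cycle this closes up, because $\gamma^\top\mathbf y\in T\mathbb Z$.

Since $l_\alpha\le\mathbf y_\alpha\le u_\alpha<l_\alpha+T$, we obtain a schedule with durations $\mathbf y_\alpha$. Every event time is uniform in every block, so the family is consistent, and its tension is $\mathbf y$. By convexity and Theorem 5.8, the set of tensions is $\operatorname{conv}Y$.

The set $Y$ is a Cartesian product. Its factors are the feasible integer tensions of each line and the integer interval $[l_\alpha,u_\alpha]\cap\mathbb Z$ of each transfer. Likewise, $Y_\gamma$ is the product of the factor of $\gamma$ with the integer intervals of all other activities. Convex hulls commute with products, so $\operatorname{conv}Y=\bigcap_\gamma\operatorname{conv}Y_\gamma$. Minimizing factor by factor gives (9). ∎

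**Remark 5.12.** For $\omega\ge0$, expression (9) is the lower bound of RL, Remark 5.21, which is therefore always attained. In their experiments, RL also fix the time of one event. This excludes the uniform family above, so the values obtained that way can exceed (9).

## 6 Conclusions

The relaxations of XPESP and cXPESP are the consistent families for two choices of blocks. Restriction and expectation give the inclusions, point masses give the integer correspondence, and sampling one schedule per block gives the inequalities.

Uniform time shifts show that, in terms of tensions, the relaxation of cXPESP solves each line exactly and does not couple different lines. A stronger bound must therefore come from something beyond this relaxation, such as fixed event times, cuts across several lines, or larger blocks.
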